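\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathrm V}
\newcommand{\F}{\mathrm F}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bX}{\mathbf X}
\newcommand{\pg}{\pi_{\mathrm{gain}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Optimality Gap Bound for\\ AoI-based Scheduling of Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a receiver that infers $M$ targets from $M$ correlated sources, of which $N$ transmit in each time slot. Shisher, Tripathi, Chiang, and Brinton bounded the finite-horizon optimality gap of the Maximum Gain First (MGF) policy for this system, given a bounded loss, optimal Lagrange multipliers, and an optimal tie-breaker. Their proof invokes a performance theorem of Brown and Smith for index policies. We give a short proof that does not use that theorem. We run MGF alongside the threshold policy of the relaxed problem and count the sources whose Age of Information (AoI) differs in the two runs. In one slot, this count at most doubles, apart from the amount by which the threshold policy misses the capacity. Under the conditional Markov property that the original proof also uses, this yields the full bound with explicit constants and with the correlation term halved. Two examples show that the Markov property cannot be replaced by its unconditional form, and that the constant in the original correlation term must depend on $M$.
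\end{abstract}

\section{Introduction}

In remote inference, a receiver predicts time-varying targets from observations that reach it over a shared channel. The error depends on how stale the observations are, which is measured by the \emph{Age of Information} (AoI) \cite{kaul}. When sources are correlated, the error for one target depends on the AoI of every source. Scheduling is then a restless multi-armed bandit (RMAB) problem whose penalty does not split across arms.

Shisher, Tripathi, Chiang, and Brinton \cite{source} replace the penalty by a separable one and schedule the sources with the largest gain indices. Their main result \cite[Theorem 2]{source} concerns this Maximum Gain First (MGF) policy with $M$ sources, $N=rM$ channels, horizon $T$, and discount factor $\gamma\in(1/2,1)$. For optimal multipliers $\bl^*$ and an optimal tie-breaker, it reads
\begin{align}\label{original}
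&\frac{|\V_{\mathrm{gain}}(\bl^*,T)-\V_{opt}(T)|}{M}\nonumber\\
&\quad\le\frac{2(1-\gamma^T)}{1-\gamma}\,\frac1M\sum_{m=1}^M O\Big(\max_{n\ne m}\epsilon_{m,n}^2\Big)\nonumber\\
&\qquad+O\bigg(\beta\sqrt{\frac{r(1-r)}{M}}\bigg),\qquad \beta=\frac{2(2\gamma)^T}{2\gamma-1},
\end{align}
where $\epsilon_{m,n}$ measures how useful source $n$ is for target $m$. The last term carries most of the difficulty, and \cite{source} imports it from Brown and Smith \cite[Proposition 5]{brown}. This paper addresses the following question:
\begin{quote}
\textbf{\textit{Can the optimality gap of MGF be bounded by directly comparing two AoI trajectories?}}
\end{quote}

\subsection{Outline and Summary of Contributions}
\begin{itemize}[leftmargin=4mm]
\item We prove a sample-path inequality for the number of sources whose AoI differs under MGF and under the relaxed threshold policy (Lemma \ref{doubling}). Its proof only observes that two sets are nested.

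\item For a loss in $[0,1]$, optimal multipliers, and any optimal tie-breaker, we deduce a gap bound for every $\gamma\in(0,1)$ (Theorem \ref{main}(a)). Under a conditional Markov property (Assumption \ref{markov}), it gives \eqref{original} with explicit constants and without the leading factor $2$ (Theorem \ref{main}(b)). Appendices \ref{papprox}--\ref{pmain} contain the whole proof, which uses no result of \cite{source} or \cite{brown}.

\item Separately from that proof, we examine the hypotheses. We verify that an optimal tie-breaker exists (Proposition \ref{exists}). We also show that \eqref{original} is false if the Markov property is taken unconditionally, or if the constant in the first $O(\cdot)$ is independent of $M$ (Remark \ref{reading}).
\end{itemize}

\subsection{Related Works}
The dependence of inference error on the AoI of correlated features was analyzed in \cite{features}, and scheduling policies for specific correlation models were given in \cite{tripathi,ramakanth}. Our model, the separable approximation, and the MGF policy are those of \cite{source}. Lemma \ref{approx} is the telescoping argument of \cite[Lemma 2]{source}, written for general $M$.

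The Lagrangian relaxation of an RMAB is due to Whittle \cite{whittle}, and Hu and Frazier \cite{hu} used time-dependent multipliers to obtain asymptotic optimality over a finite horizon. The closest work is that of Brown and Smith \cite{brown}. We owe to them the notion of an optimal tie-breaker, the alignment of the index policy with the relaxed policy, the idea that a discrepancy can double in each period, and the variance estimate. Their proof bounds the sensitivity of the index policy's value function to changes in the states of some arms, and then accumulates the duality gap by a recursion on value functions. Our contribution is to replace these steps by one forward counting inequality. No value function on the joint state space is needed. The same comparison handles the non-separable penalty, so the three-term decomposition in \cite{source} is also avoided.

Forward error recursions appear in the fluid analyses of Zhang and Frazier \cite{zhang} and of Gast, Gaujal, and Yan \cite{gast}. These track the empirical distribution of statistically identical arms, whereas here every source may have its own penalty function. Running a virtual relaxed system next to the real one is central to Hong, Xie, Chen, and Wang \cite{hong}. There the virtual system drives a new policy. Here it serves only to analyze MGF.

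\section{System Model}

Source $m\in\{1,\ldots,M\}$ observes a signal $X_{m,t}$ that determines a target $Y_{m,t}$. All alphabets are finite. As in \cite{source}, the signals and targets are jointly stationary.

\subsection{Communication Model}
Let $\pi_m(t)\in\{0,1\}$ indicate whether source $m$ transmits in slot $t$. The AoI vector $\boldsymbol\Delta(t)=(\Delta_m(t))_{m=1}^M$ starts from any fixed vector of positive integers and evolves as
\begin{align}\label{aoi}
\Delta_m(t+1)=\begin{cases}1,&\pi_m(t)=1,\\ \Delta_m(t)+1,&\pi_m(t)=0.\end{cases}
\end{align}
When $\boldsymbol\Delta(t)=\bd$, the receiver holds $\bX_{\bd}=(X_{n,t-\delta_n})_{n=1}^M$.

\subsection{Inference Model}
Fix a loss function $L$ with values in $[0,1]$. The $L$-conditional entropy and mutual information \cite{dawid} are
\begin{align*}
H_L(Y|X)&=\E\Big[\inf_a\E[L(Y,a)\mid X]\Big],\\
I_L(Y;Z|X)&=H_L(Y|X)-H_L(Y|X,Z).
\end{align*}
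Thus $H_L(Y|X)$ is the least expected loss in predicting $Y$ from $X$. We have $I_L\ge0$ because a predictor may ignore $Z$. The inference error of target $m$ and the correlation parameters are
\begin{align}
g_m(\bd)&=H_L(Y_{m,t}|\bX_{\bd})\in[0,1],\\
\epsilon_{m,n}^2&=\sup_{\bd}I_L(Y_{m,t};X_{n,t-1}|\bX_{\bd}).
\end{align}
By stationarity, neither depends on $t$.

\section{Problem Formulation}

Policies are signal-agnostic: they may randomize, but independently of the signals. The discounted inference error of a policy $\pi$ is therefore
\begin{align}
\V(\pi)=\E_\pi\bigg[\sum_{t=0}^{T-1}\gamma^t\sum_{m=1}^M g_m(\boldsymbol\Delta(t))\bigg].
\end{align}
Fix $0<N<M$ and put $r=N/M$. A policy is \emph{feasible} if $\sum_m\pi_m(t)=N$ in every slot. The infimum of $\V(\pi)$ over feasible policies is denoted by $\V_{opt}(T)$.

\section{Scheduling Policy and Its Optimality Gap}

\subsection{Function Approximation}
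Let $f_m(\delta_m)\in[0,1]$ be the value of $g_m$ when source $m$ has AoI $\delta_m$ and all other sources have AoI $1$. The separable cost of a policy is
\begin{align}
\F(\pi)=\E_\pi\bigg[\sum_{t=0}^{T-1}\gamma^t\sum_{m=1}^M f_m(\Delta_m(t))\bigg].
\end{align}
We write the approximation error and its oscillation as
\begin{align}
R(\bd)&=\sum_{m=1}^M\big(g_m(\bd)-f_m(\delta_m)\big),\nonumber\\
\omega&=\sup_{\bd}R(\bd)-\inf_{\bd}R(\bd).\label{omega}
\end{align}
The next assumption is used only to bound $\omega$.

\begin{assumption}\label{markov}
For all $n\ne m$ and all $\bd$, the Markov chain $Y_{m,t}\leftrightarrow X_{n,t-1}\leftrightarrow X_{n,t-\delta_n}$ holds conditionally on the other observations $(X_{j,t-\delta_j})_{j\ne n}$.
\end{assumption}

\begin{lemma}\label{approx}
Under Assumption \ref{markov}, for all $m$ and $\bd$,
\begin{align}
0\le g_m(\bd)-f_m(\delta_m)\le\sum_{n\ne m}\epsilon_{m,n}^2.
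\end{align}
Consequently, $\omega\le\sum_m\sum_{n\ne m}\epsilon_{m,n}^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{papprox}.
\end{proof}

\subsection{Scheduling Policy}

\subsubsection{Lagrangian Relaxation}
Drop the capacity constraint and charge a price $\lambda_t\in\mathbb R$ for each transmission in slot $t$. Source $m$ then minimizes
\begin{align}\label{sub}
\sum_{t=0}^{T-1}\gamma^t\big(f_m(\Delta_m(t))+\lambda_t\pi_m(t)\big).
\end{align}
Its value function satisfies $J_{m,T}=0$ and
\begin{align}\label{bellman}
J_{m,t}(\delta)=f_m(\delta)+\min\big\{&\lambda_t+\gamma J_{m,t+1}(1),\nonumber\\
&\gamma J_{m,t+1}(\delta+1)\big\}.
\end{align}
From now on, the price vector is a maximizer $\bl^*$ of the dual function
\begin{align}\label{dual}
q(\bl)=\sum_{m=1}^M J_{m,0}(\Delta_m(0))-N\sum_{t=0}^{T-1}\gamma^t\lambda_t.
\end{align}

\subsubsection{Gain Index and Threshold Policy}
The gain index is
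\begin{align}
\alpha_{m,t}(\delta)=J_{m,t+1}(\delta+1)-J_{m,t+1}(1).
\end{align}
In \eqref{bellman}, transmitting attains the minimum exactly when $\alpha_{m,t}(\delta)\ge\lambda^*_t/\gamma$, and idling does so exactly when $\alpha_{m,t}(\delta)\le\lambda^*_t/\gamma$.

A \emph{tie-breaker} $\psi$ gives each source $m$ a table of bits $\psi_{m,t}(\delta)$. The $M$ tables are drawn independently before slot $0$. In slot $t$, the \emph{priority} of source $m$ at AoI $\delta$ is the pair
$$\big(\alpha_{m,t}(\delta),\ \psi_{m,t}(\delta)\big),$$
and pairs are compared lexicographically. Two policies use these priorities:
\begin{itemize}[leftmargin=4mm]
\item The \emph{MGF policy} $\pg$ schedules $N$ sources of highest priority, resolving any remaining ties arbitrarily. We write $\V_{\mathrm{gain}}(\bl^*,T)=\V(\pg)$.
\item The \emph{threshold policy} $\hat\pi$ schedules every source whose priority is at least $(\lambda_t^*/\gamma,1)$. It need not be feasible. Let $S_t$ be the number of sources that it schedules in slot $t$.
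\end{itemize}

\begin{definition}[\textbf{Optimal Tie-breaker}]\label{tie}
A tie-breaker is optimal if $\E[S_t]=N$ for $t=0,\ldots,T-1$.
\end{definition}

This covers the optimal tie-breakers that \cite{source} takes from \cite{brown}. For those, each table is itself an optimal policy for \eqref{sub}, and together these policies satisfy the capacity constraint in expectation. Along its own trajectory, such a policy agrees with $\hat\pi$. Simple random mixing draws a whole table at once, while Markov random mixing draws its entries separately.

\subsection{Performance Analysis}
Run $\pg$ and $\hat\pi$ from the same initial AoI with the same realization of $\psi$. Let $D_t$ be the number of sources whose AoI in slot $t$ differs in the two runs, so that $D_0=0$.

\begin{lemma}\label{doubling}
On every sample path and for every $t<T$,
\begin{align}
D_{t+1}\le 2D_t+|S_t-N|.
\end{align}
\end{lemma}
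\begin{proof}
See Appendix \ref{pdoubling}.
\end{proof}

The quantity $S_t$ belongs to the threshold run, in which the sources evolve independently. Lemma \ref{doubling} thus spares us any study of the dependence that MGF creates among the sources.

\begin{theorem}\label{main}
Let $\gamma\in(0,1)$ and $T\ge1$, and let MGF use $\bl^*$ and any optimal tie-breaker.

(a) We have
\begin{align}\label{maina}
0&\le\V_{\mathrm{gain}}(\bl^*,T)-\V_{opt}(T)\nonumber\\
&\le\frac{1-\gamma^T}{1-\gamma}\,\omega+\sqrt{Mr(1-r)}\sum_{t=0}^{T-1}\gamma^t(2^t-1).
\end{align}

(b) If Assumption \ref{markov} holds and $\gamma>1/2$, then with $\beta$ as in \eqref{original},
\begin{align}\label{mainb}
&\frac{|\V_{\mathrm{gain}}(\bl^*,T)-\V_{opt}(T)|}{M}\nonumber\\
&\le\frac{1-\gamma^T}{1-\gamma}\,\frac1M\sum_{m=1}^M\sum_{n\ne m}\epsilon_{m,n}^2+\frac\beta2\sqrt{\frac{r(1-r)}{M}}.
\end{align}
\end{theorem}
\begin{proof}
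See Appendix \ref{pmain}.
\end{proof}

Since $\sum_{n\ne m}\epsilon_{m,n}^2\le(M-1)\max_{n\ne m}\epsilon_{m,n}^2$, the bound \eqref{mainb} implies \eqref{original}. Under the same hypotheses, with $T$ and $\gamma$ fixed, the gap per source vanishes as $M\to\infty$ whenever $\sum_m\sum_{n\ne m}\epsilon_{m,n}^2=o(M)$.

\begin{remark}[Comparison with the original statement]\label{reading}
In \cite{source}, the term $O(\max_{n\ne m}\epsilon_{m,n}^2)$ enters \eqref{original} as a bound on $|g_m-f_m|$. Because $\omega\le2\sum_m\sup|g_m-f_m|$, Theorem \ref{main}(a) recovers \eqref{original} from any such bound, with no Markov assumption.

The particular bound used there is \cite[Lemma 2]{source}. That lemma states its Markov chain without conditioning, but its proof applies the chain given the other observations, as in Assumption \ref{markov}. The proof is written for $M=3$ and gives the constant $2$, which becomes $M-1$ in general. Theorem \ref{main}(b) therefore has the hypothesis that the original argument uses, and its constant is no larger.

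Neither point is an artifact of the proofs. Appendix \ref{examples} shows that \eqref{original} can fail under the unconditional chain alone. It also shows that, even under Assumption \ref{markov}, \eqref{original} cannot hold with constants independent of $M$.
\end{remark}

Like \eqref{original}, Theorem \ref{main} takes an optimal tie-breaker as given. For completeness, we record the standard linear programming construction of one; compare the mixtures in \cite{brown}.

\begin{proposition}\label{exists}
For every maximizer $\bl^*$ of \eqref{dual}, there is an optimal tie-breaker in which at most $T$ tables are random. For this tie-breaker, \eqref{maina} also holds with $\sqrt T/2$ in place of $\sqrt{Mr(1-r)}$.
\end{proposition}
\begin{proof}
See Appendix \ref{pexists}.
\end{proof}

\section{Conclusion and Future Work}
With optimal multipliers and an optimal tie-breaker, the finite-horizon gap bound for MGF follows from one comparison with the threshold policy. That policy has no larger separable cost than any feasible policy, and a counting inequality controls how many sources depart from it. Correlation enters only through the oscillation $\omega$.

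For $\gamma>1/2$, our bound grows exponentially with $T$, as does \eqref{original}. Lemma \ref{doubling} does not use the fact that a source scheduled in both runs regains a common AoI. It would be interesting to find conditions under which this effect removes the exponential factor.

\appendices

\section{Proof of Lemma \ref{approx}}\label{papprox}
Fix $n\ne m$, and let $\bd'$ be $\bd$ with its $n$-th entry reset to $1$. The collections $(\bX_{\bd},X_{n,t-1})$ and $(\bX_{\bd'},X_{n,t-\delta_n})$ consist of the same variables. By Assumption \ref{markov}, the law of $Y_{m,t}$ given these variables depends only on $\bX_{\bd'}$. Hence
$$g_m(\bd)-g_m(\bd')=I_L(Y_{m,t};X_{n,t-1}|\bX_{\bd})\in[0,\epsilon_{m,n}^2].$$
Reset the entries $n\ne m$ one at a time and add the differences. \hfill$\square$

\section{Proof of Lemma \ref{doubling}}\label{pdoubling}
Let $G$ be the set of the $M-D_t$ sources whose AoI in slot $t$ is the same in both runs. Their priorities are also the same in both runs. Let $A$ and $\hat A$ be the subsets of $G$ scheduled by $\pg$ and $\hat\pi$, respectively.

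One of $A$ and $\hat A$ contains the other. Indeed, every source in $\hat A$ has strictly higher priority than every source in $G\setminus\hat A$. So if MGF schedules a source in $G\setminus\hat A$, it schedules all of $\hat A$.

Only $D_t$ sources lie outside $G$, so $|A|\in[N-D_t,N]$ and $|\hat A|\in[S_t-D_t,S_t]$. The number of sources in $G$ that receive different decisions is therefore
$$\big||A|-|\hat A|\big|\le|S_t-N|+D_t.$$
By \eqref{aoi}, only these sources and the $D_t$ sources outside $G$ can have different AoI in slot $t+1$. \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{pmain}
Part (a): The first inequality holds because MGF is feasible.

Under $\hat\pi$, the decisions for source $m$ depend only on its own table. Thus $S_t$ is a sum of independent Bernoulli variables whose means $p_m$ add up to $N$. By the Cauchy--Schwarz inequality,
$$\big(\E|S_t-N|\big)^2\le\mathrm{Var}(S_t)=N-\sum_m p_m^2\le Mr(1-r).$$
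Lemma \ref{doubling} and $D_0=0$ now give
\begin{align}\label{ED}
\E[D_t]\le(2^t-1)\sqrt{Mr(1-r)}.
\end{align}

Let $\pi$ be any feasible policy. The threshold policy always attains the minimum in \eqref{bellman}, so it minimizes \eqref{sub} for every source and every realization of $\psi$. Both $\hat\pi$ and $\pi$ pay the expected total price $N\sum_t\gamma^t\lambda^*_t$. Summing \eqref{sub} over $m$ and taking expectations therefore gives $\F(\hat\pi)\le\F(\pi)$. Hence
\begin{align*}
\V(\pg)-\V(\pi)&\le\sum_{t=0}^{T-1}\gamma^t\omega+\F(\pg)-\F(\pi)\\
&\le\sum_{t=0}^{T-1}\gamma^t\omega+\F(\pg)-\F(\hat\pi)\\
&\le\sum_{t=0}^{T-1}\gamma^t\big(\omega+\E[D_t]\big).
\end{align*}
The first line follows from \eqref{omega}. The last holds because $f_m\in[0,1]$ and only $D_t$ sources have different AoI in the two runs. Insert \eqref{ED} and take the supremum over $\pi$ to obtain \eqref{maina}.

Part (b): Divide \eqref{maina} by $M$, bound $\omega$ by Lemma \ref{approx}, and use $\sum_{t<T}(2\gamma)^t\le(2\gamma)^T/(2\gamma-1)=\beta/2$. \hfill$\square$

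\section{Proof of Proposition \ref{exists}}\label{pexists}
For $u\in\{0,1\}^T$, let $c_m(u)$ be the value of $\sum_t\gamma^tf_m(\Delta_m(t))$ when source $m$ follows the decision sequence $u$. Minimize $\sum_{m,u}x_m(u)c_m(u)$ over probability vectors $x_1,\ldots,x_M$ on $\{0,1\}^T$, subject to
$$\sum_{m,u}x_m(u)\,u_t=N,\qquad t=0,\ldots,T-1.$$
This linear program is feasible and bounded, and it has $M+T$ equality constraints. It therefore has an optimal vertex $x$ with at most $M+T$ nonzero entries. At most $T$ of the vectors $x_m$ are then not point masses.

Dualizing the capacity constraints with multipliers $\gamma^t\lambda_t$ gives \eqref{dual}. By strong duality,
$$\sum_{m,u}x_m(u)\Big[c_m(u)+\sum_t\gamma^t\lambda_t^*u_t-J_{m,0}(\Delta_m(0))\Big]=0.$$
Each bracket is nonnegative. So every $u$ in the support of $x_m$ minimizes \eqref{sub}, and hence attains the minimum in \eqref{bellman} at each step of its trajectory.

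Draw $u^m\sim x_m$ independently and set $\psi_{m,t}(\delta)=u^m_t$ for all $\delta$. By induction on $t$, the threshold policy follows $u^m$ for source $m$. Thus $\E[S_t]=N$ and $\mathrm{Var}(S_t)\le T/4$. Using this variance bound in Appendix \ref{pmain} proves the second claim. \hfill$\square$

\section{Examples for Remark \ref{reading}}\label{examples}
Both examples use binary signals, $Y_{m,t}=X_{m,t}$, and the $0$--$1$ loss, and in both every $f_m$ is constant. In that case
$$q(\bl)=q(\mathbf 0)+\sum_t\gamma^t\big(M\min\{\lambda_t,0\}-N\lambda_t\big),$$
so $\bl^*=\mathbf 0$ and all gain indices vanish. For any set $C$ of $N$ sources, the tie-breaker $\psi_{m,t}(\delta)=\mathbf 1(m\in C)$ is optimal, and MGF then schedules $C$ in every slot.

\begin{example}[The unconditional chain is not enough]
Let $N$ be even, $M=3N$, and $T=3$, and let every initial AoI be $3$. The sources form $N$ independent triples $(U_t,W_t,Z_t)$. Here $U$ and $W$ are independent sequences of i.i.d.\ fair bits, and $Z_t=U_{t-2}\oplus W_{t-2}$.

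Each target is independent of the past of any single source, so all the unconditional chains hold. The error for $Z_t$ is $0$ if the corresponding $U$ and $W$ both have AoI $2$. Every other error is $1/2$. Adding an observation from slot $t-1$ changes none of these errors. Hence $\epsilon_{m,n}=0$ and $f_m\equiv1/2$.

Let $C$ consist of the $Z$ sources, so that every error under MGF is $1/2$. Another policy schedules $U$ and $W$ from half of the triples in slot $0$, and $C$ afterwards. In slot $2$, it predicts $N/2$ targets exactly. The gap per source is thus at least $\gamma^2/12$, whereas \eqref{original} would make it $O(M^{-1/2})$.
\end{example}

\begin{example}[The constant must depend on $M$]
Let $N$ be odd, $M=2N$, and $T=2$. Sources $1,\ldots,N$ observe independent sequences of i.i.d.\ fair bits. For $m>N$, let $X_{m,t}$ be the majority of $X_{1,t-1},\ldots,X_{N,t-1}$.

The first $N$ targets are independent of the past. The others are functions of the $N$ bits drawn in slot $t-1$. Any observation from before slot $t$ is either one of those bits or a function of earlier bits. Hence Assumption \ref{markov} holds. Moreover, $f_m\equiv1/2$ for $m\le N$ and $f_m\equiv0$ for $m>N$.

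We have $\epsilon_{m,n}=0$ unless $n\le N<m$. In that case, a predictor that lacks $X_{n,t-1}$ can use an independent fair bit in its place. This substitution changes the majority only when the other $N-1$ bits are tied, so
$$\epsilon_{m,n}^2\le\binom{N-1}{(N-1)/2}2^{-(N-1)}=O(M^{-1/2}).$$

Let $C=\{N+1,\ldots,2N\}$. Under MGF, each majority target has error $1/2$ in slot $1$. Scheduling sources $1,\ldots,N$ in slot $0$ makes these errors $0$ and leaves all other errors unchanged. The gap per source is thus at least $\gamma/4$. With constants independent of $M$, \eqref{original} would again make it $O(M^{-1/2})$.
\end{example}

\end{document}
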